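# WHICH CROSSED DESIGNS HAVE AN EXACT BOOTSTRAP?

Claude

*Autonomous unpublished manuscript*

McCullagh showed that resampling cannot give an unbiased variance for the mean of a complete array with crossed random effects. We ask how this depends on which cells are observed. In the model with three variance components, severe imbalance removes the obstruction. We define a balance index $\beta$ from the row and column counts. An exactly unbiased resampling bootstrap exists if $\beta<1-\epsilon$ and $\epsilon<1/3$, where $\epsilon$ is the small parameter of Owen (2007). No nonnegative unbiased estimator of any form exists if $\beta>1+\lambda$, where $\lambda$ is the second singular value of the normalized observation pattern. Complete arrays have $\beta=2$. The Netflix pattern has $\beta\doteq0.28$ and admits an exact bootstrap. For unequal variances, we study bootstraps whose weights do not depend on the responses. We find the sharp asymptotic worst case of their least variance inflation over patterns with given bounds on the counts. We also characterize the patterns on which such a bootstrap can be uniformly consistent, for independent effects with bounded kurtosis and bounded variance ratios within each type of effect.

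**1. Introduction.** A bootstrap whose weights ignore the responses is convenient, because one set of replicates serves every statistic computed from the data. For crossed random effects, this convenience is usually thought to rule out exactness. McCullagh (2000) proved that in a complete two-way array no nonnegative quadratic form is unbiased for the variance of the grand mean, so no such bootstrap is either.

Owen (2007) turned to sparse, unbalanced arrays and showed that resampling both rows and columns is conservative there. His pigeonhole bootstrap counts the error variance about three times, which matters little when the main effects dominate. Owen and Eckles (2012) extended this to more factors, and Davezies, D'Haultfœuille and Guyonvarch (2021) proved consistency for nondegenerate exchangeable arrays. To handle weak main effects, Menzel (2021) and Hounyo and Lin (2026) tune the resampling to the observed responses. One can also use quadratic estimators that may be negative [Cameron, Gelbach and Miller (2011), Gao and Owen (2017)].

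This literature treats missing cells and unequal counts as complications to be tolerated. But McCullagh's theorem concerns one particular observation pattern. Here we ask for which patterns its conclusion holds. It turns out to fail for the Netflix pattern, the main example in Owen (2007).

To describe the results, let $\nu_A$ be the average length of the row containing a random observation, and let $m_A$ be the length of the longest row. Define $\nu_B$ and $m_B$ likewise for columns, and put

$$\beta=\frac{\nu_A}{m_A}+\frac{\nu_B}{m_B}.$$

With three variance components, the dividing line for an exact bootstrap is $\beta=1$, up to two quantities $\epsilon$ and $\lambda$ that are small for large, well mixed patterns with long rows and columns. Below the line we construct a resampling scheme that is exactly unbiased in finite samples. When long rows and columns hold a fixed share of the data and none dominates, it is consistent in distribution as well. Above the line we rule out every nonnegative statistic, so tuning to the responses cannot restore exactness.

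When each effect has its own variance, connectivity takes over. For a connected pattern, exactness is impossible. For bootstraps that ignore the responses, the least variance inflation is at least $2/(1+\lambda)$. Among large patterns with given bounds of three or more on the counts, random biregular ones are the worst. With at most ten observations per row and column, the worst case is $5/4$, against about $3$ for the pigeonhole bootstrap.

Our last theorem concerns consistency of these bootstraps, uniformly over the relative sizes of the three types of effect, under bounded heteroscedasticity and kurtosis. It is attainable exactly when no entity dominates and the rows and columns of typical length can be split into small pieces by deleting a vanishing fraction of the data. In that case a pigeonhole bootstrap with tied weights attains it. The closest result we know is by Leung (2023), who shows for network data that low conductance is necessary and sufficient for given clusters to be asymptotically independent. Our necessity statement covers all reweighting schemes that ignore the responses, whether or not they use clusters.

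Section 2 sets up the models and bootstraps. Section 3 treats exactness, and Section 4 treats inflation and consistency under unequal variances. Section 5 applies the results to the Netflix counts, and Section 6 discusses their limits. Two longer proofs are in the Appendix.

**2. Notation.** The pattern is an $R\times C$ binary matrix $Z$ with no empty row or column. A *cell* is a pair $e=(i,j)$ with $Z_{ij}=1$, and there are $N\ge2$ cells. We also view $Z$ as a bipartite graph. Its vertices, called *entities*, are the rows and columns, and its edges are the cells. With row and column counts $n_{i\bullet}$ and $n_{\bullet j}$, put

$$\nu_A=\frac1N\sum_i n_{i\bullet}^2,\qquad \nu_B=\frac1N\sum_j n_{\bullet j}^2,\qquad m_A=\max_i n_{i\bullet},\qquad m_B=\max_j n_{\bullet j}.$$

The small parameter of Owen (2007) simplifies to

$$\epsilon=\max\Big(\frac{m_A}{N},\frac{m_B}{N},\frac1{\nu_A},\frac1{\nu_B}\Big).$$

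The index $k$ runs over three *types* of object: rows, columns and cells. The vector $\mathbf 1_k\in\mathbb R^N$ indicates the cells in $k$, and $n_k$ counts them. A *contrast* is a vector orthogonal to the vector $\mathbf 1$ of all ones. Let $K_A=\sum_i\mathbf 1_i\mathbf 1_i'$, and let $P_A=\sum_i\mathbf 1_i\mathbf 1_i'/n_{i\bullet}$ be the projection that takes row means. Define $K_B$ and $P_B$ from the columns.

Let $\lambda\in[0,1]$ be the second largest singular value of the matrix $(Z_{ij}/\sqrt{n_{i\bullet}n_{\bullet j}})$, or $0$ if $\min(R,C)=1$. Then

$$y'(P_A+P_B)y\le(1+\lambda)\|y\|^2\quad\text{for every contrast }y.\tag{1}$$

Indeed, $P_A+P_B$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\mathbf 1_v/\sqrt{n_v}$, with $v$ ranging over entities. Each of those eigenvalues is $1$, or $1$ plus or minus a singular value. The largest is $2$, and $\mathbf 1$ is an eigenvector for it.

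2.1. *Random effects models.* The pattern is fixed and $X_{ij}=\mu+a_i+b_j+\varepsilon_{ij}$. In vector form,

$$X=\mu\mathbf 1+\sum_k\sigma_k\xi_k\mathbf 1_k,$$

where the $\xi_k$ are independent with mean $0$ and variance $1$. The mean $\hat\mu=\mathbf 1'X/N$ has variance $V=N^{-2}\sum_k\sigma_k^2n_k^2$. When $V>0$, the *share* of effect $k$ is $\pi_k=\sigma_k^2n_k^2/(N^2V)$.

In the *heteroscedastic* model the $\sigma_k^2$ are unrestricted. In the *homogeneous* model they equal $\sigma_A^2$, $\sigma_B^2$ or $\sigma_E^2$ according to type, and

$$NV=\nu_A\sigma_A^2+\nu_B\sigma_B^2+\sigma_E^2.$$

For $\Gamma\ge3$, the class $\mathcal M(\Gamma)$ consists of the models with $V>0$, $E\xi_k^4\le\Gamma$, and $\sigma_k^2\le\Gamma\sigma_l^2$ whenever $k$ and $l$ have the same type. The relative sizes of the three types are free. In particular, the main effects may vanish.

Let $\pi^\circ$ denote the shares in a homogeneous model whose three types contribute equally:

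$$\pi_i^\circ=\frac{n_{i\bullet}^2}{3N\nu_A},\qquad\pi_j^\circ=\frac{n_{\bullet j}^2}{3N\nu_B},\qquad\pi_e^\circ=\frac1{3N}.$$

Every model in $\mathcal M(\Gamma)$ has $\pi_k\le3\Gamma\pi_k^\circ$. Limits are taken along sequences of patterns with $N\to\infty$. We say that *no entity dominates* if $\max_k\pi_k^\circ\to0$. Lyapunov's theorem then makes $(\hat\mu-\mu)/\sqrt V$ asymptotically $N(0,1)$ throughout $\mathcal M(\Gamma)$.

2.2. *Bootstrap methods.* A *pattern bootstrap* is a random probability vector $p$ on the cells, independent of $X$, whose law depends only on $Z$. It produces $\hat\mu^*=p'X$. It is a *resampling* bootstrap if $p$ is proportional to a vector of integer counts, as in the naive and pigeonhole bootstraps.

The bootstrap variance is $V^*=X'QX/N^2$, where $Q=\operatorname{Cov}(Np)$. This matrix is positive semidefinite with $Q\mathbf 1=0$, and we call any such matrix a *contrast form*. A contrast form is the Gram matrix of vectors $w_e$ that sum to zero. Let $w_k$ be the average of $w_e$ over the cells in $k$, and call $g_k=\|w_k\|^2$ the *gain* of effect $k$. Then

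$$\frac{X'QX}{N^2V}=\sum_{k,l}\sqrt{\pi_k\pi_l}\,\langle w_k,w_l\rangle\,\xi_k\xi_l,\qquad E\Big(\frac{X'QX}{N^2V}\Big)=\sum_k\pi_kg_k.\tag{2}$$

A bootstrap is *exact* in a model if $EV^*=V$ for all parameter values. It is *consistent* over a class if, along every sequence of models from the class, the Kolmogorov distance between the conditional law of $\hat\mu^*-\hat\mu$ given $X$ and the law of $\hat\mu-\mu$ tends to zero in probability.

**3. Exact bootstraps.** We first reduce the search for a nonnegative unbiased estimator to contrast forms. Then we build a resampling scheme and locate the threshold.

3.1. *Reduction to quadratic forms.* For a vector $\delta=(\delta_k)$ with entries of either sign, put $\Sigma(\delta)=\sum_k\delta_k\mathbf 1_k\mathbf 1_k'$ and $V(\delta)=\mathbf 1'\Sigma(\delta)\mathbf 1/N^2$. In the heteroscedastic model, let $\Theta$ be the space of all such vectors. In the homogeneous model, let it consist of those that are constant within each type.

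THEOREM 1. *Fix a pattern and either of the two models. The following are equivalent.*

(a) *Some nonnegative statistic $h(X)$ is unbiased for $V$ under normal effects, for all $\mu$ and all positive variances.*

(b) *If $\delta\in\Theta$ and $y'\Sigma(\delta)y\ge0$ for all contrasts $y$, then $V(\delta)\ge0$.*

(c) *For some contrast form $Q$, the statistic $X'QX/N^2$ is unbiased for $V$ throughout the model.*

The equivalence of (b) and (c) is a case of the criterion of Pukelsheim (1981). What we add is that (a) implies them. The proof needs no complete sufficient statistic.

PROOF. Clearly (c) implies (a).

Assume (b). As $Q$ ranges over contrast forms, the functionals $\delta\mapsto\operatorname{tr}(Q\Sigma(\delta))$ on $\Theta$ form a convex cone. The cone is closed, because $\operatorname{tr}Q$ is one of the values of the functional, so that convergent sequences have bounded $Q$. If $N^2V(\cdot)$ lay outside the cone, separation would give $\delta\in\Theta$ with $V(\delta)<0$ and $\operatorname{tr}(Q\Sigma(\delta))\ge0$ for all $Q$. Taking $Q=yy'$ contradicts (b). Hence (c) holds.

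Now assume (a), and suppose that (b) fails at $\delta$. After adding a small constant to the cell coordinates of $\delta$, we may assume that $\Sigma(\delta)$ is positive definite on contrasts, with $V(\delta)$ still negative. Then $S_1=\Sigma(\delta)+\tau\mathbf 1\mathbf 1'$ is positive definite for some large $\tau$. Choose $\theta\in\Theta$ with positive entries, and put $S_0=\Sigma(\theta)$.

For $t\ge0$, let $F(t)\in[0,\infty]$ be the mean of $h$ under $N(0,S_0+tS_1)$. For small $t$, this law arises from the model with variances $\theta+t\delta$ by mixing over $\mu\sim N(0,t\tau)$. Therefore

$$F(t)=V(\theta)+tV(\delta)\tag{3}$$

for small $t\ge0$. We show that (3) holds for all $t\ge0$, which contradicts $F\ge0$.

Change coordinates so that $S_0=I$ and $S_1=\operatorname{diag}(d_1,\dots,d_N)$. Let $d=\max_rd_r$ and $s=t/(1+td)\in[0,1/d)$. Then $1+td_r=(1-s(d-d_r))/(1-sd)$. With $\varphi$ the standard normal density on $\mathbb R^N$,

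$$F(t)\prod_r(1+td_r)^{1/2}=\int h(x)\varphi(x)\exp\Big(\frac12\sum_r\frac{x_r^2\,sd_r}{1-s(d-d_r)}\Big)\,dx.$$

The exponential is a power series in $s$ with nonnegative coefficients. By Tonelli's theorem, the integral equals $\sum_nc_ns^n$ on all of $[0,1/d)$, for some $c_n\in[0,\infty]$.

On the other hand, $(V(\theta)+tV(\delta))\prod_r(1+td_r)^{1/2}$ extends to a holomorphic function of $s$ on the disc $|s|<1/d$. It agrees with the series for small $s\ge0$, so the $c_n$ are its Taylor coefficients. The two therefore agree on $[0,1/d)$, which gives (3) for all $t\ge0$. □

COROLLARY 1. *In the heteroscedastic model, $V$ has a nonnegative unbiased estimator if and only if no connected component of $Z$ contains more than $N/2$ cells.*

PROOF. By Theorem 1 and (2), we need a contrast form with every $g_k=1$. An average of unit vectors has length one only if they coincide. So the requirement is that $w_e$ be a constant unit vector on each component, with $\sum_ew_e=0$. This asks for a closed polygon, possibly degenerate, whose side lengths are the component sizes. One exists exactly when no side exceeds half the perimeter. □

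3.2. *A two-stage bootstrap.* For the rest of this section the model is homogeneous. The idea is that an unusually long row carries more information about $\sigma_A^2$, relative to $\sigma_E^2$, than a typical row does. Perturbing only the long rows and columns can thus supply the main effect variance without overcounting the errors.

Select $f_A$ rows, where $1\le f_A<R$. Each selected row is a *block*, and the other rows together form one more block. Let $H_A$ project onto the contrasts that are constant on blocks, so that $H_A$ has rank $f_A$. Define $f_B$ and $H_B$ from a selection of columns. Let $H_0$ project onto all contrasts, and put $f_0=N-1$. For $t\in\{A,B,0\}$, the mean square $\mathrm{MS}_t=X'H_tX/f_t$ has expectation $z_{t1}\sigma_A^2+z_{t2}\sigma_B^2+\sigma_E^2$, where

$$z_t=(z_{t1},z_{t2})=\big(\operatorname{tr}(H_tK_A),\operatorname{tr}(H_tK_B)\big)/f_t.$$

All coordinates are nonnegative, and $z_0=(N-\nu_A,N-\nu_B)/(N-1)\in[0,1]^2$.

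LEMMA 1. *Suppose that $\nu_A,\nu_B>1$ and*

$$z_{A2}<\nu_B,\qquad z_{B1}<\nu_A,\qquad\frac{\nu_A}{z_{A1}}+\frac{\nu_B}{z_{B2}}<1.\tag{4}$$

*Then there are positive $x_A,x_B,x_0$ with sum one and $\sum_tx_tz_t=(\nu_A,\nu_B)$. Consequently $N^{-1}\sum_tx_t\mathrm{MS}_t$ is unbiased for $V$.*

PROOF. Rescale the axes to make the target $(1,1)$. If it is not interior to the convex hull of the $z_t$, then some $(u,v)\ne0$ has $uz_{t1}+vz_{t2}\le u+v$ for all three $t$. If $u,v\le0$, this fails at $z_0$. If $u>0\ge v$, it fails at $z_A$, and if $v>0\ge u$, it fails at $z_B$. If $u,v>0$, it gives $1/z_{A1}\ge u/(u+v)$ and $1/z_{B2}\ge v/(u+v)$, contrary to (4). □

We now realize this estimator by resampling. Put $\gamma=x_0/(N-1)$, and for $t=A,B$ put

$$L_t=\max(1,\lfloor f_t/2\rfloor),\qquad r_t=\frac{x_tL_t}{(1-\gamma)f_t}.$$

Since $\gamma\le x_0$, we have $r_A+r_B\le1$. If $f_A,f_B\ge2$, then $r_A+r_B\le1/2$, and we set $\omega_t=\sqrt{r_t}$. Otherwise we let $(\omega_A,\omega_B)$ be $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $r_A$, $r_B$ and $1-r_A-r_B$. Either way, $\omega_A+\omega_B\le1$ and $E\omega_t^2=r_t$. Let $M$ be supported on two adjacent positive integers, with $E(1/M)=\gamma$. One replicate is generated as follows, using independent randomness for each choice.

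1. Draw $L_A$ cells uniformly with replacement. For each, take the uniform distribution on its row block. Let $p_A$ be the average of these $L_A$ distributions. Form $p_B$ in the same way from the column blocks.
2. Resample $M$ cells independently from $q=\omega_Ap_A+\omega_Bp_B+(1-\omega_A-\omega_B)\mathbf 1/N$, and let $\hat\mu^*$ be their mean response.

LEMMA 2. *This two-stage bootstrap has $V^*=N^{-1}\sum_tx_t\mathrm{MS}_t$, and so it is exact.*

PROOF. Block $b$ is drawn with probability $n_b/N$. Hence $Ep_A=\mathbf 1/N$ and

$$\operatorname{Cov}(p_A)=\frac1{L_A}\Big(\sum_b\frac{\mathbf 1_b\mathbf 1_b'}{Nn_b}-\frac{\mathbf 1\mathbf 1'}{N^2}\Big)=\frac{H_A}{NL_A}.$$

So, given $X$, the variance of $q'X$ is $V_1=\sum_{t=A,B}r_tX'H_tX/(NL_t)$. A single resampled response has variance $s^2=X'H_0X/N$, so its variance given $q$ averages to $s^2-V_1$. Therefore

$$V^*=V_1+\gamma(s^2-V_1)=(1-\gamma)V_1+\gamma s^2.\tag{5}$$

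Substituting $r_t$ and $\gamma$ finishes the proof. □

3.3. *The threshold.*

THEOREM 2. *Consider the homogeneous model on any pattern.*

(i) *If $\epsilon<1/3$ and $\beta<1-\epsilon$, there is an exact resampling bootstrap.*

(ii) *If $\beta>1+\lambda$, no nonnegative statistic is unbiased for $V$, even when the effects are known to be normal.*

PROOF. For (i), select one longest row $i$ and one longest column. Then $H_A=yy'/\|y\|^2$, where $y=\mathbf 1_i-(m_A/N)\mathbf 1$ and $\|y\|^2=m_A(1-m_A/N)$. We have

$$y'K_Ay\ge(\mathbf 1_i'y)^2=\|y\|^4,\qquad y'K_By=\sum_j\Big(Z_{ij}-\frac{m_An_{\bullet j}}N\Big)^2\le m_A+\frac{m_A^2\nu_B}N.$$

Hence $z_{A1}\ge(1-\epsilon)m_A$ and

$$z_{A2}\le\frac{1+\epsilon\nu_B}{1-\epsilon}\le\frac{2\epsilon\nu_B}{1-\epsilon}<\nu_B.$$

The column bounds are symmetric. So (4) holds, and Lemmas 1 and 2 apply.

For (ii), suppose such a statistic exists. Theorem 1 gives a contrast form with $\operatorname{tr}Q=N$, $\operatorname{tr}(QK_A)=N\nu_A$ and $\operatorname{tr}(QK_B)=N\nu_B$. Since $K_A\preceq m_AP_A$ and $K_B\preceq m_BP_B$, inequality (1) yields

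$$N\beta\le\operatorname{tr}\big(Q(P_A+P_B)\big)\le(1+\lambda)N.\qquad\square$$

A complete array has $\beta=2$ and $\lambda=0$, which recovers McCullagh's obstruction. More generally, (ii) covers every connected pattern with equal row counts and equal column counts, since then $\beta=2$ and $\lambda<1$. Along any sequence with $\epsilon+\lambda\to0$, the two parts meet at $\beta=1$.

Selecting one row and one column gives an unbiased but noisy $V^*$. With many long rows and columns, the whole bootstrap histogram is right.

THEOREM 3. *Suppose that $\epsilon\to0$ and no entity dominates. Fix positive $c_0,\alpha_A,\alpha_B$ with $1/\alpha_A+1/\alpha_B<1$. Select the rows with $n_{i\bullet}\ge\alpha_A\nu_A$ and the columns with $n_{\bullet j}\ge\alpha_B\nu_B$, and suppose that each selection contains at least $c_0N$ cells. Then, for all large $N$, the two-stage bootstrap is defined and is exact in the homogeneous model. It is also consistent over the homogeneous models in $\mathcal M(\Gamma)$, for every $\Gamma\ge3$.*

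PROOF. This is proved in the Appendix.

For example, suppose a tenth of the cells lie in rows of length $10n$ and the rest in rows of length $n$, and similarly for columns. Then $\nu_A=1.9n$, and we may take $\alpha_A=\alpha_B=5$.

**4. Unequal variances.** The two-stage bootstrap uses long rows to stand in for short ones, which relies on homogeneity. Without it, Corollary 1 rules out exactness on connected patterns. We now ask how close a pattern bootstrap can come.

4.1. *The least inflation.* Let $\kappa(Z)$ be the infimum of those $\kappa$ for which some pattern bootstrap satisfies $V\le EV^*\le\kappa V$ throughout the heteroscedastic model. By (2), this means $1\le g_k\le\kappa$ for all $k$. For integers $d_1,d_2\ge2$, put

$$\rho=\frac{\sqrt{d_1-1}+\sqrt{d_2-1}}{\sqrt{d_1d_2}}.$$

THEOREM 4. (i) *Every pattern has $\kappa(Z)\ge2/(1+\lambda)$.*

(ii) *If $\max(m_A,m_B)/N\to0$, then $\limsup\kappa(Z)\le2$.*

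(iii) *If $m_A\le d_1$ and $m_B\le d_2$ for fixed $d_1,d_2\ge2$, then $\limsup\kappa(Z)\le2/(1+\rho)$.*

(iv) *Fix $d_1,d_2\ge3$, and draw $Z$ uniformly among patterns with $N$ cells, all row counts $d_1$ and all column counts $d_2$. Then $\kappa(Z)\to2/(1+\rho)$ in probability.*

Part (ii) corresponds to the familiar sum of the two one-way variance estimates [Davezies, D'Haultfœuille and Guyonvarch (2018)]. The vectors used for (iii) are square roots of nonbacktracking walk probabilities. That device comes from work on Alon–Boppana type bounds; see Banks and Trevisan (2021).

PROOF. If $1\le g_k\le\kappa$ for all $k$, then summing over entities $v$ and using (1) gives

$$2N\le\sum_vn_vg_v=\operatorname{tr}\big(Q(P_A+P_B)\big)\le(1+\lambda)\sum_eg_e\le(1+\lambda)\kappa N.$$

This proves (i).

For the upper bounds, suppose that each entity has a unit vector $u_v$ with nonnegative coordinates and $\|u_v\|_1\le c_1$. Suppose that $\langle u_i,u_j\rangle\ge\rho_0$ at every cell, where $c_1$ and $\rho_0\ge0$ are fixed. Put $\psi_e=(u_i+u_j)/\|u_i+u_j\|$, and suppose that $\bar\psi=N^{-1}\sum_e\psi_e$ tends to zero in norm. We claim that $\limsup\kappa(Z)\le2/(1+\rho_0)$.

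Let $\psi_k$ be the average of $\psi_e$ over the cells in $k$. For either end $v$ of $e$ we have $\langle\psi_e,u_v\rangle\ge\sqrt{(1+\rho_0)/2}$. So $(1+\rho_0)/2\le\|\psi_k\|^2\le1$ for all $k$.

Fix $c>\sqrt{2/(1+\rho_0)}$ and put $\eta=1/(4cc_1)$. Let $\zeta$ have independent mean zero coordinates with values $-\eta$ and $1/\eta$, so that each has variance one. The weights $W_e=1+c\langle\psi_e,\zeta\rangle$ lie between $1/2$ and a constant. Their mean $\bar W$ has $E(\bar W-1)^2=c^2\|\bar\psi\|^2\to0$. Take $p_e=W_e/(N\bar W)$. Then $Np_e-W_e=O(|\bar W-1|)$ uniformly in $e$, so $\sqrt{g_k}=c\|\psi_k\|+o(1)$ uniformly in $k$. Eventually $1\le g_k\le c^2+o(1)$, which proves the claim.

For (ii), let the $u_v$ be distinct coordinate vectors. Then $\rho_0=0$ and $\|\bar\psi\|^2=(\nu_A+\nu_B)/(2N)\to0$.

For (iii), attach infinite trees to $Z$ so that every row vertex has degree $d_1$ and every column vertex has degree $d_2$. Fix $r$. From $v$, run a nonbacktracking random walk whose length is uniform on $\{1,\dots,r\}$. Let $u_v(z)$ be the square root of the probability that it ends at $z$. The supports have bounded size, and each $\psi_e$ is orthogonal to all but a bounded number of the others. Hence $\|u_v\|_1$ is bounded and $\|\bar\psi\|\to0$.

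Fix a cell $(i,j)$. Consider the paths from $j$ of length less than $r$ whose first step is not to $i$. They have total probability $(1-1/r)(d_2-1)/d_2$. Prefixing the step from $i$ to $j$ matches each with a path from $i$ having the same endpoint, and multiplies its probability by $d_2/(d_1(d_2-1))$. The geometric means of the matched probabilities therefore sum to

$$(1-1/r)\sqrt{(d_2-1)/(d_1d_2)}.$$

Exchanging the roles of $i$ and $j$ gives a second matching, and no path is used twice. The Cauchy–Schwarz inequality at each endpoint gives $\langle u_i,u_j\rangle\ge(1-1/r)\rho$. Apply the claim and let $r\to\infty$.

For (iv), Brito, Dumitriu and Harris (2022) prove that the second largest adjacency eigenvalue of this random bipartite graph is at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$ with probability tending to one. That is, $\lambda\le\rho+o(1)$. Now combine (i) and (iii). □

4.2. *Consistency.* The *relative length* $t_v$ of an entity is $n_v/\nu_A$ for a row and $n_v/\nu_B$ for a column. For $T>1$, call $v$ *medium* if $1/T\le t_v\le T$. The *core* $Z^{(T)}$ consists of the cells whose row and column are both medium. The core *fragments* if one can delete $o(N)$ of its cells so that the largest remaining connected component has $o(N)$ cells.

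A *tied pigeonhole bootstrap* partitions the entities into groups and gives the groups independent weights, uniform on $\{0,2\}$. By a fixed rule, each cell receives the weight of its row, the weight of its column, their product, or a fresh weight of its own. If all cell weights vanish, we set $\hat\mu^*=\hat\mu$. Singleton groups with products everywhere give the double-or-nothing scheme of Owen and Eckles (2012).

THEOREM 5. *Fix $\Gamma\ge3$ and any sequence of patterns with $N\to\infty$. The following are equivalent.*

(a) *Some pattern bootstrap is consistent over $\mathcal M(\Gamma)$.*

(b) *There are contrast forms $Q$, depending only on $Z$, such that $X'QX/(N^2V)\to1$ in probability along every sequence of normal models in $\mathcal M(\Gamma)$.*

(c) *No entity dominates, and $Z^{(T)}$ fragments for every fixed $T>1$.*

(d) *Some tied pigeonhole bootstrap is consistent over $\mathcal M(\Gamma)$.*

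PROOF. This is proved in the Appendix.

Suppose the row counts are within a bounded ratio of one another, and so are the column counts. Then $Z=Z^{(T)}$ for some fixed $T$. If $Z$ fragments, assign signs to the components so that about half the cells get each sign. Give each cell the sign of its row, which is also the sign of its column for all but $o(N)$ cells. Centering this vector and applying (1) shows that $\lambda\to1$. So on such patterns, a fixed spectral gap rules out every consistent pattern bootstrap. Square banded patterns of bandwidth $o(R)$, by contrast, satisfy (c).

Heavy tails can also produce (c), however well mixed the pattern is. If $n_{i\bullet}\asymp n_{1\bullet}i^{-1/2}$ and $R\to\infty$, then the medium rows hold $O(TN/\log R)$ cells and $\max_i\pi_i^\circ\asymp1/\log R$. Thus (c) holds provided no column dominates.

**5. Netflix example.** Only the counts reported by Owen (2007) are needed. There are $N=100{,}480{,}507$ ratings. Taking customers as rows, $\nu_A\doteq646$ and $m_A=17{,}653$. For movies, $\nu_B\doteq56{,}200$ and $m_B=232{,}944$. Hence

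$$\beta\doteq0.037+0.241=0.278,\qquad\epsilon\doteq0.0023.$$

By Theorem 2, this pattern has an exact resampling bootstrap in the homogeneous model. The version in that proof has $(x_A,x_B,x_0)\doteq(0.04,0.24,0.72)$ and resamples about $1.4N$ ratings. It rests on one customer and one movie, so it only establishes existence. In practice one would select many of each and check (4).

The same counts settle the heteroscedastic case. The most active customer links $17{,}653$ of the $17{,}770$ movies into one component. The other $117$ movies have at most $117\times232{,}944<N/2$ ratings. By Corollary 1, no nonnegative unbiased estimator of $V$ exists once the variances are unrestricted.

**6. Discussion.** Theorem 2 leaves the interval $1-\epsilon\le\beta\le1+\lambda$ undecided. For any given pattern, Theorem 1 reduces the existence of a nonnegative unbiased estimator to a semidefinite feasibility problem. We have not shown that every feasible form can be realized by resampling without rescaling.

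Theorem 2(i) and Theorem 4 use only second moments. They therefore hold for uncorrelated effects, including the outer product models in Owen (2007). The consistency claims in Theorems 3 and 5 use independence.

The negative statements in Theorems 4 and 5 concern weights that ignore the responses. They do not exclude consistent adaptive methods such as Menzel's. Nor do they conflict with Owen's mean consistency theorem, which keeps the main effect variances away from zero. They identify the patterns on which adaptation, or some restriction of that kind, is needed.

## APPENDIX: PROOFS OF THEOREMS 3 AND 5

We use three standard bounds. In $\mathcal M(\Gamma)$, a linear form $Y$ in the $\xi_k$ has $EY^4\le\Gamma(EY^2)^2$, and a symmetric matrix $J$ has $\operatorname{Var}(\xi'J\xi)\le\Gamma\operatorname{tr}(J^2)$. Also, if $S$ is a sum of independent centered terms whose variances sum to $v$ and whose fourth moments sum to $F$, then

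$$|Ee^{\mathrm iuS}-e^{-u^2v/2}|\le|u|^3\sqrt{vF}.\tag{6}$$

PROOF OF THEOREM 3. We state bounds for rows; those for columns are symmetric.

*Exactness.* The selected rows hold between $c_0N$ and $N/\alpha_A$ cells. So the pooled block has $n_D\ge(1-1/\alpha_A)N$ cells. The Cauchy–Schwarz inequality gives

$$f_A\ge c_0^2N/\nu_A\to\infty.\tag{7}$$

Since $H_A=\sum_b\mathbf 1_b\mathbf 1_b'/n_b-\mathbf 1\mathbf 1'/N$,

$$\operatorname{tr}(H_AK_A)\ge(f_A\alpha_A-1)\nu_A,\qquad\operatorname{tr}(H_AK_B)\le f_A+N\nu_B/n_D.$$

Thus $z_{A1}/\nu_A\ge\alpha_A-o(1)$ and $z_{A2}/\nu_B\to0$. So (4) holds for large $N$, and Lemma 2 gives exactness.

*The variance.* Let $\Sigma=\operatorname{Cov}(X)$ and $\sigma^2=\sigma_A^2+\sigma_B^2+\sigma_E^2\le NV$. Because $x_t\le1$ and $x_tE(\mathrm{MS}_t)\le NV$,

$$\frac{\operatorname{Var}(x_t\mathrm{MS}_t)}{(NV)^2}\le\frac{\Gamma x_t^2\operatorname{tr}((H_t\Sigma H_t)^2)}{f_t^2(NV)^2}\le\Gamma\,\frac{\|H_t\Sigma H_t\|}{f_tNV}.$$

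For $t=A$, the operator norm is at most $m_A\sigma_A^2+f_Az_{A2}\sigma_B^2+\sigma_E^2$. The last ratio is then at most $m_A/(f_A\nu_A)+z_{A2}/\nu_B+1/f_A$, which tends to zero by (7). For $t=0$, the norm is at most $\epsilon N\sigma^2$, and the ratio is $O(\epsilon)$. Hence $V^*/V\to1$ in probability.

*The first stage.* Write $\hat\mu^*-\hat\mu=G_1+G_2$, where $G_1=q'X-\hat\mu$. The $\omega_t$ are nonrandom for large $N$. Given $X$, the term $G_1$ is thus a sum of $L_A+L_B$ independent centered terms with total variance $V_1$. By (5), $EV_1=O(V)$. The conditional fourth moments of the row terms sum to at most

$$16L_A^{-3}\sum_b\frac{n_b}N(\bar X_b-\mu)^4,$$

where $\bar X_b$ is the mean of block $b$. For a selected row, (7) gives

$$\operatorname{Var}(\bar X_b)=\sigma_A^2+\frac{\sigma_B^2+\sigma_E^2}{n_b}\le\frac{NV}{\nu_A}\le\frac{f_AV}{c_0^2}.$$

The pooled block has $\operatorname{Var}(\bar X_b)\le(N/n_D)^2V=O(V)$. So the sum of fourth moments has expectation $O(V^2/f_A)=o(V^2)$.

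*The second stage.* We have $M\ge N-1$ and $M\gamma\to1$. Given $(X,q,M)$, the term $G_2$ is a sum of $M$ independent centered terms. Their fourth moments sum to at most $16M^{-3}\sum_eq_e(X_e-\mu)^4$, whose expectation is $O(\sigma^4/N^3)=o(V^2)$.

The conditional variance of $G_2$ is $(q'Y-G_1^2)/M$, where $Y_e=(X_e-\hat\mu)^2$. Given $X$, the variable $q'Y$ has mean $s^2$ and variance at most $(1/L_A+1/L_B)\|Y\|^2/N$. This bound has expectation $o(\sigma^4)$. So the conditional variance of $G_2$ is $\gamma s^2+o_P(V)$.

Apply (6) first to $G_2/\sqrt V$ and then to $G_1/\sqrt V$. The characteristic function of $(\hat\mu^*-\hat\mu)/\sqrt V$ given $X$ is

$$\exp\big(-u^2(V_1+\gamma s^2)/(2V)\big)+o_P(1).$$

By (5), $V_1+\gamma s^2=V^*+\gamma V_1=V(1+o_P(1))$. So the bootstrap law has the same $N(0,1)$ limit as $(\hat\mu-\mu)/\sqrt V$. □

PROOF OF THEOREM 5. Clearly (d) implies (a). We first show that, for given forms $Q$, the convergence in (b) is equivalent to

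$$\sum_k\pi_kg_k\to1\quad\text{and}\quad\sum_{k,l}\pi_k\pi_l\langle w_k,w_l\rangle^2\to0\tag{8}$$

along every sequence in $\mathcal M(\Gamma)$.

Under normality, the ratio in (2) is a sum of independent $\chi_1^2$ variables with coefficients $\ell_r\ge0$. The two sums in (8) are $\sum_r\ell_r$ and $\sum_r\ell_r^2$, so (8) implies convergence in probability. Conversely, that convergence gives $\sum_r\log(1+2u\ell_r)\to2u$ for $u>0$, by taking Laplace transforms. Using $u=1$ and $u=2$,

$$\sum_r\log\frac{(1+2\ell_r)^2}{1+4\ell_r}\to0.$$

Each term vanishes at $\ell_r=0$ and is strictly increasing. So $\max_r\ell_r\to0$, and (8) follows.

*(a) implies (b).* We compare two replicates, as in Hoeffding (1952). Let $D=Np-\mathbf 1$, let $D_k$ be its average over the cells in $k$, and let $\tilde D$ be an independent copy. Then

$$(\hat\mu^*-\hat\mu)/\sqrt V=\sum_k\sqrt{\pi_k}D_k\xi_k.$$

Put $S=\sum_k\pi_kD_k^2$, $\tilde S=\sum_k\pi_k\tilde D_k^2$ and $S_\times=\sum_k\pi_kD_k\tilde D_k$. Let $\phi(u)$ be the characteristic function of the standardized replicate given $X$. Under normal effects,

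$$E\phi(u)=Ee^{-u^2S/2},\qquad E\big(\phi(u)^2\big)=Ee^{-u^2(S+\tilde S+2S_\times)/2}.$$

By (a), these tend to $e^{-u^2/2}$ and $e^{-u^2}$. Hence $S\to1$ and $S_\times\to0$ in probability.

In particular, the event $\Omega=\{\sum_k\pi_k^\circ D_k^2\le2\}$ has probability tending to one. It does not depend on the model, and on it $S\le6\Gamma$. Take the contrast form $Q=E(DD'1_\Omega)$. The two sums in (8) equal $E(S1_\Omega)$ and $E(S_\times^21_\Omega1_{\tilde\Omega})$, where $\tilde\Omega$ is the corresponding event for $\tilde D$. Bounded convergence gives (8).

*(b) implies (c).* Apply (8) to the model with shares $\pi^\circ$, and also to the model obtained from it by doubling $\sigma_k^2$ wherever $g_k>1$. We get

$$\sum_k\pi_k^\circ(g_k-1)\to0,\qquad\sum_k\pi_k^\circ(1+1_{g_k>1})(g_k-1)\to0.$$

Therefore

$$\sum_k\pi_k^\circ|g_k-1|\to0.\tag{9}$$

The diagonal terms in the second sum of (8) give $\max_k\pi_k^\circ g_k\to0$. Together with (9), this shows that no entity dominates.

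Fix $T$. A medium entity has $n_v/N\le3T\pi_v^\circ$. Since $w_v$ is the average of its $w_e$, it follows from (9) that

$$\frac1N\sum_{v\text{ medium}}\ \sum_{e\in v}\|w_e-w_v\|^2=\frac1N\sum_{v\text{ medium}}\ \sum_{e\in v}(g_e-g_v)\to0.$$

Call a core cell $e=(i,j)$ *good* if $\|w_e\|\ge1/2$ and $w_e$ is within $\eta$ of both $w_i$ and $w_j$. If $\eta\to0$ slowly enough, all but $o(N)$ core cells are good.

We now use the hyperplane rounding of Goemans and Williamson (1995). A uniformly random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. Draw $L=\lfloor\eta^{-1/2}\rfloor$ independent hyperplanes, and label each vector by the sides on which it falls. Retain a core cell if it is good and has the same label as both its ends. The vector of a good cell makes an angle of at most $\arcsin(2\eta)\le\pi\eta$ with the vector of either end. So the expected number of deleted cells is at most $o(N)+2L\eta N=o(N)$.

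Retained cells in one component share a label. By (8) for $\pi^\circ$, only $o(N^2)$ pairs of cells have $\langle w_e,w_{e'}\rangle>1/8$. Any other pair of good cells has angle at least $\pi/3$, and shares a label with probability at most $(2/3)^L$. So the expected sum of squared component sizes is $o(N^2)$. By Markov's inequality, some choice of hyperplanes fragments the core.

*(c) implies (d).* By a diagonal argument, choose $U\to\infty$ so slowly that deleting at most $N/U^2$ cells from $Z^{(U)}$ leaves components of at most $N/U^2$ cells.

Consider the values $T=(\log U)^{2^r}$, $r=0,1,\dots$, that do not exceed $\sqrt U$. Their number tends to infinity, and the intervals $(T,T^2]$ are disjoint. So we can choose one such $T$ for which the entities with $T<t_v\le T^2$ have total $\pi^\circ$ mass $o(1)$. Use this $T$ to define medium entities, and call $v$ *heavy* if $t_v>T^2$. Entities with $t_v<1/T$ have mass at most $1/T$. Thus entities that are neither medium nor heavy have mass $o(1)$. Also, at most $2N/T^2$ cells have a heavy end.

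Restrict the fragmentation to $Z^{(T)}\subseteq Z^{(U)}$. While some entity $v$ has at least one but fewer than $n_v/U$ retained cells, delete those cells too. Each entity triggers this at most once, so in all at most $3N/U$ core cells are deleted. In each remaining component, the entities satisfy $\sum_vn_v\le2N/U$.

Make the entities of each component a group, and make every other entity a group by itself. Assign each cell to the group of a heavy end if it has one, and otherwise to the group of a medium end, breaking ties in favor of rows. A cell with no such end forms a new group. Write $c(k)$ for the group of $k$.

A group that comes from a component has $\pi^\circ$ mass at most $2(T+1)/(3U)$, counting its cells. A group with a single entity $v$ has mass at most $\pi_v^\circ+n_v/(3N)$, and $(n_v/N)^2\le3\pi_v^\circ$. Hence

$$\max_c\pi^\circ(c)\to0.\tag{10}$$

Give the groups independent uniform signs $s_c$. Put $W_e=(1+s_{c(i)})(1+s_{c(j)})$ if both ends of $e=(i,j)$ are heavy, and $W_e=1+s_{c(e)}$ otherwise. This is a tied pigeonhole bootstrap. With $W_k$ the average weight of the cells in $k$, we claim that

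$$\Delta=\sum_k\pi_k^\circ E(W_k-1-s_{c(k)})^2\to0.\tag{11}$$

Each difference is at most $4$ in absolute value. So entities that are neither medium nor heavy contribute $o(1)$. Cells also contribute $o(1)$, because their difference vanishes unless both ends are heavy. For a heavy row $i$, the difference is

$$(1+s_{c(i)})\,n_{i\bullet}^{-1}\sum_{j\text{ heavy}}Z_{ij}s_{c(j)}.$$

Its second moment is at most $2/n_{i\bullet}\le2/T^2$, and heavy columns are symmetric.

Finally, let $v$ be medium. A cell of $v$ has weight $1+s_{c(v)}$ unless its other end is heavy or it is a deleted core cell. Let $b_v$ count these exceptions, so that $\sum_vb_v\le2N/T^2+6N/U$. The medium entities contribute at most

$$16\sum_v\pi_v^\circ\frac{b_v}{n_v}\le\frac{16T}{3N}\sum_vb_v=O\Big(\frac1T+\frac TU\Big)\to0.$$

This proves (11).

By (10) and (11), the mean weight $\bar W$ tends to one in probability. When $\bar W>0$,

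$$\bar W\,\frac{\hat\mu^*-\hat\mu}{\sqrt V}=\sum_k\sqrt{\pi_k}(W_k-1)\xi_k-(\bar W-1)\frac{\hat\mu-\mu}{\sqrt V}.$$

Replacing $W_k-1$ by $s_{c(k)}$ changes the sum by a term with second moment at most $3\Gamma\Delta$. Therefore

$$\frac{\hat\mu^*-\hat\mu}{\sqrt V}=\sum_cs_cY_c+o_P(1),\qquad Y_c=\sum_{k:\,c(k)=c}\sqrt{\pi_k}\,\xi_k.$$

The $Y_c$ are independent, with $\sum_cEY_c^2=1$ and $\sum_cEY_c^4\le3\Gamma^2\max_c\pi^\circ(c)\to0$. So $\sum_cY_c^2\to1$ and $\sum_cY_c^4\to0$ in probability. By (6), the conditional law of $\sum_cs_cY_c$ given the effects tends to $N(0,1)$ in probability. The bootstrap law given the effects is its law given $X$, and $(\hat\mu-\mu)/\sqrt V$ has the same limit. □
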